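\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ccalS}{\mathcal S}
\newcommand{\ccalA}{\mathcal A}
\newcommand{\ccalU}{\mathcal U}
\newcommand{\bbQ}{\mathbf Q}
\newcommand{\bbG}{\mathbf G}
\newcommand{\bbL}{\boldsymbol\Lambda}
\newcommand{\bbi}{\mathbf i}
\newcommand{\tenbQ}{\underline{\mathbf Q}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Finite-Horizon MDPs with Constant-Rank Value Tensors Can Require a Nearly Tabular Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank tensor models of the value function (VF) are used in reinforcement learning in the expectation that the number of samples will follow the number of parameters. We show that in the worst case it follows the number of states.
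Our states have $D$ coordinates of size $n$, for $n$ in an infinite sequence, and one coordinate of size polylogarithmic in the number of states $|\ccalS|$. We construct non-stationary Markov decision processes (MDPs) with two actions and polylogarithmic horizon whose optimal VF is, at every step, a well-conditioned PARAFAC tensor of rank two with entries in $[1/5,3/5]$.
For every $\varepsilon$ below an inverse polylogarithmic threshold, finding an $\varepsilon$-optimal policy takes $|\ccalS|^{1-o(1)}/\varepsilon^2$ simulator queries as $n\to\infty$, uniformly in $D$. This is nearly the rate with no structure at all. For $n=8$ the bound is still exponential in $D$.
The same bounds hold for stationary MDPs with a known reward whose whole value tensor, with time as a mode, has rank at most seven.
In contrast, if the factors are shared across time, the rank-one terms are bounded, and the last time slice is well conditioned and has no spikes, then polynomially many queries suffice for each fixed rank, whatever the dynamics.
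\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) from sampled rewards and transitions. Without further structure, the number of samples needed is proportional to the number of state-action pairs~\cite{sidford}, which is exponential in the number of state coordinates.

A popular remedy is to arrange the value functions (VFs) in a tensor with one mode per coordinate and to fit a low-rank model~\cite{gorodetsky,dolgov,rozada24,teql}. Rozada, Orejuela and Marques~\cite{source} develop this approach for finite horizons. They treat time as one more mode of a PARAFAC decomposition, analyze the convergence of block-coordinate methods to stationary points, and observe savings in samples in their experiments. Their model has few parameters, and a regular low-rank tensor can be recovered from few noisy entries. A simulator, however, does not return entries of the optimal VF. It returns samples of the Bellman equations (BEqs) that link them. The question behind this line of work therefore remains: \emph{does low tensor rank of the optimal VF remove the curse of dimensionality from RL?}

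\vspace{.15cm}
\noindent\textbf{Contribution.}
We separate two hypotheses. The first is that each time slice of the optimal VF is a regular low-rank tensor, as in tensor completion. The second is that the slices share their factors, as in~\cite{source}. We show that either one alone can leave the problem nearly as hard as the tabular one, and that together they make it tractable at fixed rank. In the lower bounds, the horizon is polylogarithmic in $|\ccalS|$, the accuracy $\varepsilon$ is at most inverse polylogarithmic, and $o(1)$ refers to growing mode size.

\begin{enumerate}
\item We construct non-stationary MDPs with two actions and regular slices of \emph{rank two} that require $|\ccalS|^{1-o(1)}/\varepsilon^2$ queries (Theorem~\ref{thm:slices}). For a fixed number of modes, this matches the tabular rate up to polylogarithmic factors.
\item We prove the same bound in the model of~\cite{source}, with stationary dynamics, a deterministic reward, and a value tensor of rank at most \emph{seven} with time as a mode (Theorem~\ref{thm:shared}).
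\item We show that shared factors with bounded weights and a regular last slice give \emph{polynomial} sample complexity for each fixed rank, with no condition on the transitions (Theorem~\ref{thm:upper}).
\end{enumerate}

\vspace{.15cm}
\noindent\textbf{Prior work I: RL with low-rank VFs.}
Most guarantees concern the state-action matrix. Shah et al.~\cite{shah} assume only that the optimal VF has low rank, but need a small discount factor. Sam, Chen and Yu~\cite{sam} allow long horizons by adding a suboptimality gap, low rank for all near-optimal policies, or low-rank dynamics. They also give a lower bound that is exponential in the horizon, in a two-state example where the learner may not query one state-action pair. Stojanovic et al.~\cite{stojanovic} assume low rank for all deterministic policies. The tensor guarantees of~\cite{mahajan} rest on low-rank rewards and transitions. Our lower bounds concern the modes within the state, and they place no restriction on the queries. We know of no published lower bound that is nearly tabular for regular value tensors of constant rank and arbitrary order.

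\vspace{.15cm}
\noindent\textbf{Prior work II: Lower bounds under realizability.}
Exponential lower bounds are known when the optimal VF is linear in given features~\cite{weisz21,wang,weisz22}. We borrow their plan: a hidden parameter affects the rewards noticeably only at rare pairs, and its effect on the values decays geometrically in time. A hidden corner of the hypercube, approached by flipping bits, is used in~\cite{weisz22}. Those constructions have a growing number of features and actions, and they choose their state spaces freely. We need constant rank at \emph{every} point of a product space, whose size may barely exceed the number of hidden parameters. Our tools are a two-action step whose gain does not depend on the distance to the hidden corner (Lemma~\ref{lem:offer}), and a correction that turns additive identities into exact low-rank ones (Lemma~\ref{lem:exact}). Theorem~\ref{thm:upper} combines two classical ideas, simultaneous diagonalization~\cite{leurgans} and state aggregation~\cite{tvr}.

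\vspace{.15cm}
\noindent\textbf{Outline.}
Section~\ref{S:prelim} fixes the notation, Section~\ref{S:results} states the theorems, and Section~\ref{S:construction} builds the hard instances. The proofs are in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{S:prelim}

We write $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$. For $N\ge2$, $\poly(N)$ denotes a quantity bounded by $N^c$ with $c$ an absolute constant. Matrices are bold, and $\|\cdot\|$ is the spectral norm.

A rank-$K$ PARAFAC decomposition~\cite{kolda} of a tensor $\tenbQ$ with $M$ modes consists of weights $w_k$ and factor matrices $\bbQ_1,\dots,\bbQ_M$ such that
\begin{equation}\label{eq:parafac}
\tenbQ(i_1,\dots,i_M)=\sum_{k=1}^K w_k\prod_{d=1}^M\bbQ_d(i_d,k).
\end{equation}

\noindent\textbf{Finite-horizon MDPs.}
An MDP has finite spaces $\ccalS$ and $\ccalA$, a horizon $H$, kernels $P_h$, and random rewards in $[-1,1]$ with means $R_h$. It is \emph{stationary} if the kernels and rewards do not depend on $h$. The optimal VFs are the unique solution of the BEqs
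\begin{equation}\label{eq:bellman}
Q^\star_h(s,a)=R_h(s,a)+\sum_{s'}P_h(s'|s,a)V^\star_{h+1}(s'),
\end{equation}
where $V^\star_h(s)=\max_aQ^\star_h(s,a)$ and $V^\star_{H+1}=0$. When $\ccalS$ and $\ccalA$ are product sets, each \emph{slice} $Q^\star_h$ is a tensor with one mode per coordinate. Stacking the slices along a time mode gives the \emph{value tensor}.

A \emph{query} $(s,a,h)$ returns a fresh reward and next state. A learner is \emph{$\varepsilon$-correct} on a family of MDPs if, on each member, with probability at least $2/3$ it returns a deterministic policy whose expected return from every initial state $s$ is at least $V^\star_1(s)-\varepsilon$. The learner knows the family, may query adaptively, and has unlimited computation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sample complexity under low-rank tensors}
\label{S:results}

We state the two hypotheses in Section~\ref{SS:problem}, consider each alone in Section~\ref{SS:lower}, and combine them in Section~\ref{SS:upper}.

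\subsection{Problem formulation}
\label{SS:problem}

The indicator of a single entry has rank one, so low rank alone cannot help even when $H=1$. The next definition excludes such spikes, as well as terms that are negligible or nearly collinear.

\begin{definition}\label{def:regular}
The decomposition \eqref{eq:parafac} is \emph{$\kappa$-regular} if the following hold for all $k$, with two designated modes numbered $1$ and $2$.
\begin{enumerate}
\item $1/\kappa\le|w_k|\le\kappa$.
\item $\bbQ_1$ and $\bbQ_2$ have entries in $[-1,1]$ and $K$-th singular value at least $1/\kappa$.
\item $\bbQ_d(1,k)=1$ for $d\ge3$, and $|\prod_{d\ge3}\bbQ_d(i_d,k)|\le\kappa$ for all indices.
\end{enumerate}
\end{definition}

\begin{assumption}[Regular slices]\label{ass:slices}
Each $Q^\star_h$ has a $\kappa$-regular decomposition of rank $K$.
\end{assumption}

\begin{assumption}[Shared factors]\label{ass:shared}
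The value tensor has rank at most $K$. That is, all slices have the form \eqref{eq:parafac} with the same factor matrices and with weights $w_k(h)$.
\end{assumption}

\subsection{Lower bounds}
\label{SS:lower}

Fix integers $D,b\ge1$ with $N:=Db\ge2$, and let $n=(b+1)2^{b+1}$. The hard MDPs have
\begin{equation}\label{eq:shape}
\begin{gathered}
\ccalS=\ccalU\times[n]^D,\qquad\ccalA=\{0,1\},\\
|\ccalU|\le N^C,\qquad H\le CN^6,
\end{gathered}
\end{equation}
where $C$ is a sufficiently large absolute constant. Note that $N=\Theta(\log|\ccalS|)$.

\begin{theorem}\label{thm:slices}
For every $0<\varepsilon\le N^{-C}$ there is a family of non-stationary MDPs of the form \eqref{eq:shape} with the following properties.
\begin{enumerate}
\item All members have the same kernels, and rewards take the values $\pm1$.
\item Every slice $Q^\star_h$ has entries in $[1/5,3/5]$ and satisfies Ass.~\ref{ass:slices} with $K=2$ and $\kappa=CD$. All its factor matrices have condition number at most $CD$.
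\item Every $\varepsilon$-correct learner needs a query budget
\begin{equation}\label{eq:lower}
T\ge\frac{2^N}{N^C\varepsilon^2}\ge\frac1{N^C\varepsilon^2}\Big(\frac n{2\log_2n}\Big)^D.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:shared}
For every $0<\varepsilon\le N^{-C}$ there is a family of stationary MDPs of the form \eqref{eq:shape} with the following properties.
\begin{enumerate}
\item All members have the same deterministic reward, with values in $[0,1]$.
\item Ass.~\ref{ass:shared} holds with $K=7$. Each rank-one term is bounded by $1$, and the product of its factors over the $D$ modes of size $n$ lies in $[1/2,1]$.
\item Every $\varepsilon$-correct learner satisfies \eqref{eq:lower}.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{A:slices} and~\ref{A:shared}. They use correctness at only one initial state, which is known in advance.

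Backward induction on the full table solves any two-action MDP with $|\ccalS|\poly(H+\log|\ccalS|)/\varepsilon^2$ queries (Step 3 of Appendix~\ref{A:upper}, with one pair per cell). So for fixed $D$, the sample complexity of both families is $|\ccalS|/\varepsilon^2$ up to polylogarithmic factors. As $n\to\infty$ it is $|\ccalS|^{1-o(1)}/\varepsilon^2$, uniformly in $D$. For $n=8$ it is at least $2^D/(D^C\varepsilon^2)$.

\begin{remark}\label{rem:direct}
The tensors themselves are easy to learn. In both families, the member is determined by the signs of $N$ known differences $Q^\star_1(s,0)-Q^\star_1(s,1)$, each larger than $\varepsilon$ in magnitude. If entries of $Q^\star_1$ could be observed with standard Gaussian noise, $O(N\log N/\varepsilon^2)$ observations would identify it. The cost in \eqref{eq:lower} comes from having access only to the BEqs.
\end{remark}

\subsection{Learning the factors from the last step}
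\label{SS:upper}

Since $Q^\star_H=R_H$, the last slice can be sampled directly. If it is regular and the factors are shared, it reveals which state-action pairs have similar values at \emph{all} times. Algorithm~\ref{alg} merges those pairs and then runs backward induction.

\begin{algorithm}[ht]
\caption{Aggregation from the last slice}
\label{alg}
\begin{algorithmic}[1]
\Require Rank $K$, regularity $\kappa$, designated modes, tolerances $\xi$ and $\delta$.
\State Estimate within $\xi$ all entries of $R_H$ with at most one of $i_3,\dots,i_M$ different from $1$.
\State Choose a $\kappa$-regular rank-$K$ decomposition, with factors $\hat\bbQ_d$, that is within $\xi$ of these estimates.
\State Group the pairs $(s,a)$ into cells according to $i_1$, $i_2$ and the $K$ integers $\lfloor\xi^{-1}\prod_{d\ge3}\hat\bbQ_d(i_d,k)\rfloor$.
\For{$h=H$ down to $1$, with $\hat Q_{H+1}=0$,}
\State At one pair of each cell, estimate the mean of $r+\max_{a'}\hat Q_{h+1}(s',a')$ within $\delta$ from fresh samples.
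\State Set $\hat Q_h$ to this estimate on the whole cell.
\EndFor
\State \textbf{Return} $\hat Q$ and its greedy policy.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Consider an MDP, stationary or not, with $M\ge2$ state and action modes of size at most $n$. Let Ass.~\ref{ass:shared} hold with $|w_k(h)|\le\kappa$ for all $k,h$, and let this decomposition be $\kappa$-regular at $h=H$. For $\varepsilon,p\in(0,1)$ and suitable tolerances, Algorithm~\ref{alg} makes at most
\[
(2nM\kappa H/\varepsilon)^{CK}\log(2/p)
\]
queries. With probability at least $1-p$, every entry of $\hat Q$ is within $\varepsilon$ of $Q^\star$, and the greedy policy is $\varepsilon$-optimal from every state.
\end{theorem}

The proof is in Appendix~\ref{A:upper}. The theorem counts queries only and makes no claim about running time. The instances of Theorem~\ref{thm:slices} escape it because their factors change with time. Those of Theorem~\ref{thm:shared} escape it because the informative terms vanish at $h=H$.

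%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of the hard instances}
\label{S:construction}

Both families are indexed by a hidden string $\theta\in\{0,1\}^N$. We prescribe the VFs as functions of $\theta$. We then look for transitions, independent of $\theta$, that satisfy each BEq up to a constant for all but one value of $\theta$. If these transitions use total probability less than one, the dependence of the values on $\theta$ can grow at each backward step, while a query almost never reveals it.

\subsection{Layers}

A \emph{literal} is one of the $2N$ functions $\theta_i$ and $1-\theta_i$. For $z\in\{0,1\}^N$, let $t_z$ be the Hamming distance between $z$ and $\theta$. It is a sum of $N$ literals. Put
\[
\gamma=5N,\qquad\lambda=4000N^3.
\]

In this section a state $s$ consists of a \emph{control} and $D$ further coordinates. Each of these holds a block of $b$ bits and a pointer in $\{0,\dots,b\}$, where $0$ means unset. Let $z^0(s)$ be the concatenation of the blocks, and let $z^1(s)$ be the same string with the pointed bits flipped.

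A \emph{layer} is specified by a literal $X$ called the \emph{gate}, an \emph{amplitude} $\lambda_Y\in[\lambda,3\lambda]$ for each literal $Y$, and a scale $\beta\in[1,2]$. In a layer, each control names a pair $(g_0,g_1)$ of affine functions of $\theta$. There are four kinds, where $Y$ and $Y'$ range over all literals.
\begin{itemize}
\item \emph{Literal controls:} $(\lambda_YY,\,0)$ and $(0,0)$.
\item \emph{Offers:} $(\lambda_XX,\ (\lambda_X-\gamma+m-1)X)$, where $m\in\{2,\dots,N\}\cup\{2N+1\}$.
\item \emph{Product controls:} $(q,0)$ and $(0,q)$, where $q=\frac\lambda4(Y+Y'-\frac32)$.
\item \emph{Hinge controls:} $(0,\ m-(N+1)(Y+Y'+Y''))$, where $m\in[N+1]$ and $Y''\in\{X,1-X\}$.
\end{itemize}
The controls are indexed by the same set of size $O(N^3)$ in every layer. Define, for every state and for $a\in\{0,1\}$,
\begin{equation}\label{eq:ell}
\ell(s,a)=\beta\big[g_a-(\gamma X+a)\,t_{z^a(s)}\big],
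\end{equation}
and let $v(s)=\max_a\ell(s,a)$. The function $\ell(\cdot,a)$ is additive over the coordinates of the state.

A state is \emph{anchored at $z$} if $z^0(s)=z$ and either no pointer is set, or the control is an offer and exactly one pointer is set. A function $f$ of $\theta$ is \emph{represented at $z$ with mass $\rho$} if
\begin{equation}\label{eq:rep}
f=\mathrm{const}+\sum_s\mu(s)v(s).
\end{equation}
Here $\mu$ is a nonnegative measure of total mass at most $\rho$ on the states anchored at $z$, and neither $\mu$ nor the constant depends on $\theta$. If \eqref{eq:rep} is required only for $\theta\ne z$, we say that $f$ is \emph{almost represented}.

\subsection{A gain that does not reveal the distance}

At an offer, the agent may flip one bit of $z$ for a fee. If the bit is chosen at random, the flip is useful with probability $t_z/N$. We randomize the fee so that a useful flip is worth $2/t_z$ on average, and the two effects cancel. Let
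\[
\nu(m)=\frac4{m(m^2-1)}\ \ (2\le m\le N),\quad\nu(2N+1)=\frac2{N(N+1)}.
\]

\begin{lemma}\label{lem:offer}
The weights $\nu$ form a probability distribution. Let $\beta=1$, and let $s$ be the offer anchored at $z$ with $m\sim\nu$ and an independent, uniformly chosen pointed bit. Then for all $\theta\ne z$,
\[
\mathbb E\,v(s)=(\lambda_X+2/N)X-\gamma Xt_z.
\]
\end{lemma}

Thus one backward step raises the amplitude of the gate by $2/N$. To raise all amplitudes we must change the gate, and the first part of the next lemma shows that this is cheap. Call a function of $\theta$ \emph{simple at $z$} if it is determined by $t_z$, the gate, and two bits of $\theta$.

\begin{lemma}\label{lem:span}
The following hold in every layer and for every $z$.
\begin{enumerate}
\item A combination $\sum_ic_iY_iY_i'$ of products of literals is represented at $z$ with mass $32\sum_i|c_i|/\lambda$.
\item A function $f$ that is simple at $z$ is represented at $z$ with mass $100N\max|f|$.
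\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cycle}
There is a cyclic sequence of $L=O(N^5)$ layers with the following property, where $\eta=1/(24L)$. Every function $\ell(s,a)$ of each layer is almost represented at $z^a(s)$ in the next layer, with mass $1-4\eta$.
\end{lemma}

Lemmas~\ref{lem:offer} and~\ref{lem:span} are proved in Appendix~\ref{A:basic}, and Lemma~\ref{lem:cycle} in Appendix~\ref{A:cycle}.

\subsection{From additive functions to exact low rank}

An additive function is the first-order part of a rank-one tensor. The higher-order terms cannot be ignored, since a learner could detect them with polynomially many queries. We cancel them exactly, using the second part of Lemma~\ref{lem:span}.

Let $\xi_0=\eta/(1600N)$. A \emph{perturbation} of a layer is a family of functions $F(s,a)$ of $\theta$ such that each $F(s,a)-\ell(s,a)$ is a sum of at most four terms. Each term must be bounded by $\xi_0$ in absolute value, and be determined by $t_{z^a(s)}$, the gate, and at most one bit that occurs in the control of $s$.

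\begin{lemma}\label{lem:exact}
Let $F$ and $F'$ be perturbations of consecutive layers of the cycle, and let $W(s')=\max_{a'}F'(s',a')$. For every $(s,a)$ and every $\rho\ge1-3\eta$ there is a nonnegative measure $\mu$, independent of $\theta$ and of total mass exactly $\rho$, such that
\[
F(s,a)-\sum_{s'}\mu(s')W(s')
\]
takes the same value at all $\theta\ne z^a(s)$.
\end{lemma}

The proof is in Appendix~\ref{A:exact}. Theorems~\ref{thm:slices} and~\ref{thm:shared} come from two different choices of perturbation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

A small number of tensor parameters does not imply a small number of samples. At polylogarithmic horizon and small enough accuracy, the sample complexity can be nearly tabular when every slice is a regular tensor of rank two. The same is true when the whole value tensor of a stationary MDP has rank at most seven. Treating time as a mode does give a provable benefit when the weights are bounded and the last slice is regular, because the factors can then be learned from the reward. The lower bounds are worst-case statements and do not conflict with the savings observed in~\cite{source}. They show that an explanation of those savings must use more than the rank of the optimal VF. We have not determined the shortest horizon at which the lower bounds hold, or the best dependence on $K$ in Theorem~\ref{thm:upper}.

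%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendices

\section{Proofs of Lemmas~\ref{lem:offer} and~\ref{lem:span}}
\label{A:basic}

Write $t=t_z$. We may take $\beta=1$ throughout, since a larger scale only reduces the masses.

\paragraph{Lemma~\ref{lem:offer}}
The sum $\sum_{m=2}^N\nu(m)$ telescopes to $1-2/(N(N+1))$, so $\nu$ is a distribution. Moreover,
\begin{equation}\label{eq:hinge}
\sum_m\nu(m)(m-t)_+=2/t\qquad(1\le t\le N+1).
\end{equation}
Indeed, the two sides agree at $t=N$ and $t=N+1$, and both have second difference $\nu(t)$ at $2\le t\le N$.

Consider $\ell(s,1)-\ell(s,0)$ at an offer. If $X=0$, it equals $-t_{z^1(s)}\le0$. If $X=1$ and the pointed bit agrees with $\theta$, it equals $m-t-2-2\gamma<0$. If $X=1$ and the pointed bit disagrees with $\theta$, it equals $m-t$. The pointed bit disagrees with probability $t/N$. So for $t\ge1$, \eqref{eq:hinge} gives
\[
\mathbb E\,v(s)=\lambda_XX-\gamma Xt+X\cdot\frac tN\cdot\frac2t.
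\]

\paragraph{Lemma~\ref{lem:span}, part 1}
Let $s$ and $s'$ have the product controls $(q,0)$ and $(0,q)$, the string $z$, and no pointer. We have $q=\lambda/8\ge N$ if $YY'=1$, and $q\le-\lambda/8\le-N$ otherwise. Hence $\max(q,-t)+\max(0,q-t)=\frac\lambda4YY'-t$, which gives
\[
YY'=\frac4\lambda\big(v(s)+v(s')\big)+\frac4\lambda(t+2\gamma Xt).
\]
A literal is its own square. So the last term is a nonnegative combination of products of literals, with coefficients adding up to at most $44N^2/\lambda\le1/2$. Substituting the identity into itself repeatedly gives a convergent series, which represents $YY'$ with mass $16/\lambda$. The identity $-YY'=(1-Y)+Y(1-Y')-1$ then represents $-YY'$ with mass $32/\lambda$. Representations can be added and multiplied by positive numbers, so the claim follows.

\paragraph{Lemma~\ref{lem:span}, part 2}
Let $|f|\le1$, and let $f$ be determined by $t$, $X$, $\theta_i$ and $\theta_{i'}$. The values of $\theta_i,\theta_{i'},X$ split the cube into eight possibly empty events of the form $E=\{Y=Y'=Y''=0\}$. On $E$ we have $f=f_E(t)$, where we set $f_E=0$ at distances that do not occur. Define
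\[
\psi_E(t)=f_E(t)+2(N+1-t)^2\qquad(0\le t\le N),
\]
and $\psi_E(t)=0$ for $t>N$. Its second differences $c_{E,m}$ at $m\in[N+1]$ lie in $[0,8]$, and $\psi_E(t)=\sum_mc_{E,m}(m-t)_+$.

The state with the hinge control for $(E,m)$, the string $z$, and no pointer has value $v_{E,m}=\mathbf 1_E\,(m-t)_+-\gamma Xt$. With $c=\sum_{E,m}c_{E,m}\le64(N+1)\le96N$, we get
\[
f=\sum_{E,m}c_{E,m}v_{E,m}+c\gamma Xt-2(N+1-t)^2.
\]
Up to a constant, the last two terms are a combination of products of literals whose absolute coefficients add up to at most $500N^3$. By part 1 they need mass at most $4$. The total is at most $100N$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:cycle}}
\label{A:cycle}

We take $\beta=1$ until the last step.

\paragraph{Step 1: A common form}
Say that an affine function has \emph{cost} at most $c$ if it equals $\mathrm{const}+\sum_Yc_YY$ with $c_Y\ge0$ and $\sum_Yc_Y/\lambda_Y\le c$. Every $g_0$ has cost at most $1$, and every $-t_z$ has cost at most $N/\lambda$.

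Every $g_1$ has cost at most $1-N/\lambda$. For offers, this holds because the coefficient of $X$ lies in $[0,\lambda_X-3N]$ and $\lambda_X\le3\lambda$. For the other controls the cost is at most $1/2$. Therefore, for every $(s,a)$ and with $z=z^a(s)$,
\begin{equation}\label{eq:form}
\ell(s,a)=\mathrm{const}+\sum_Yc_YY-\gamma Xt_z,\qquad\sum_Y\frac{c_Y}{\lambda_Y}\le1,
\end{equation}
where all $c_Y\ge0$.

\paragraph{Step 2: Gain steps}
Suppose that the next layer has the same gate and amplitudes, except that $\lambda_X$ is lowered by $2/N$. Up to a constant, \eqref{eq:form} is a convex combination of $-\gamma Xt_z$ and the functions $\lambda_YY-\gamma Xt_z$. Apart from the one with $Y=X$, each of these is the value of a literal control of the next layer, with the string $z$ and no pointer. For $Y=X$ we apply Lemma~\ref{lem:offer} in the next layer. Thus $\ell(s,a)$ is almost represented with mass $1$.

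\paragraph{Step 3: Switching steps}
Suppose that the next layer has gate $X'$ and amplitudes $\lambda'_Y\ge\lambda_Y$. Put mass $c_Y/\lambda'_Y$ on the literal control of $Y$, again with the string $z$ and no pointer. The total is some $\rho\le\max_Y\lambda_Y/\lambda'_Y\le1$. What remains of \eqref{eq:form} is $\gamma(\rho X'-X)t_z$, a combination of products of literals with absolute coefficients adding up to at most $10N^2$. By Lemma~\ref{lem:span} it needs mass at most $320N^2/\lambda\le1/(12N)$. Hence $\ell(s,a)$ is represented with mass
\begin{equation}\label{eq:switch}
\max_Y\frac{\lambda_Y}{\lambda'_Y}+\frac1{12N}.
\end{equation}

\paragraph{Step 4: Closing the cycle}
Start with all amplitudes equal to $2\lambda$, and let each of the $2N$ literals be the gate in turn. For each gate, make $\lambda N/2$ gain steps, which lower its amplitude by $\lambda$. Then switch to the next gate and raise all amplitudes by $\lambda/(4N)$. After the last gate, switch back to the first layer instead. The cycle has $L=\lambda N^2+2N$ layers, and all amplitudes stay in $[\lambda,3\lambda]$.

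At an ordinary switch, $\lambda_Y/\lambda'_Y\le1-1/(12N)$, so \eqref{eq:switch} is at most $1$. Before the last switch all amplitudes are at most $3\lambda/2$, so \eqref{eq:switch} is at most $3/4+1/12=5/6$.

Finally, give layer $j\in[L]$ the scale $\beta=(6/5)^{(j-1)/L}$. Every step, including the last, then has mass at most $(5/6)^{1/L}\le1-1/(6L)=1-4\eta$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:exact}}
\label{A:exact}

Let $z=z^a(s)$. Below, $v$ and the word simple refer to the second layer and to $z$. The \emph{size} of a sum of simple functions is the sum of their maximum norms.

If $s'$ is anchored at $z$, then $W(s')$ and $v(s')-W(s')$ are simple. Indeed, when no pointer is set, both actions read the string $z$, and the control involves at most two bits besides the gate. At an offer that points at bit $i$, the control involves only the gate, and $t_{z^1(s')}$ is determined by $t_z$ and $\theta_i$. In addition, $|v(s')-W(s')|\le4\xi_0$.

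Let $f$ be a sum of simple functions of size $\sigma$. Represent it by Lemma~\ref{lem:span} with mass $100N\sigma$, and replace $v$ by $W$. The error is a sum of simple functions of size at most $400N\xi_0\sigma\le\sigma/2$. Apply the same operation to the error and continue. The series converges, and we obtain for all $\theta$
\begin{equation}\label{eq:correct}
f=\mathrm{const}+\sum_{s'}\mu_f(s')W(s'),\qquad\sum_{s'}\mu_f(s')\le200N\sigma,
\end{equation}
with $\mu_f\ge0$ independent of $\theta$.

Now let $\mu_0$ be the measure given by Lemma~\ref{lem:cycle} for $\ell(s,a)$. For $\theta\ne z$ we have $F(s,a)=\mathrm{const}+\sum\mu_0W+f$, where
\[
f=F(s,a)-\ell(s,a)+\sum_{s'}\mu_0(s')\big(v(s')-W(s')\big).
\]
Each term of $F(s,a)-\ell(s,a)$ is determined by $t_z$, the bit of the first layer's gate, and one more bit, so it is simple. Thus $f$ has size at most $8\xi_0$. By \eqref{eq:correct}, the measure $\mu_0+\mu_f$ gives the required identity, and its mass is at most $1-4\eta+1600N\xi_0=1-3\eta$.

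To reach mass exactly $\rho$, take any $s_0$ anchored at $z$ and apply \eqref{eq:correct} to $-W(s_0)$. Adding a unit mass at $s_0$ gives a nonzero measure $\mu_1\ge0$ for which $\sum\mu_1W$ is constant in $\theta$. Add the appropriate multiple of $\mu_1$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:slices}}
\label{A:slices}

Let $H=N/\eta+2$ and $x_h=\varepsilon(1-\eta)^{h-1}$, so that $x_H\le x_{H-1}\le\varepsilon2^{-N}$. Every smallness condition below has the form $\varepsilon\poly(N)\le1$, and so holds when $C$ is large.

\paragraph{Step 1: The value functions}
At time $h$ use the layer with index $h$ modulo $L$. Write \eqref{eq:ell} as $\ell=G+J$, with $G=\beta g_a$ and $J=-\beta(\gamma X+a)t_{z^a(s)}$. Define $F_h$ by
\[
1+x_hF_h(s,a)=(1+x_hG)\,e^{x_hJ}.
\]
Then
\[
F_h-\ell=\frac{e^{x_hJ}-1-x_hJ}{x_h}+G\,(e^{x_hJ}-1).
\]
The function $G$ is a constant plus at most three multiples of literals. Grouping its constant with the first summand gives at most four terms of the permitted kind, each bounded by $\varepsilon\poly(N)\le\xi_0$. So $F_h$ is a perturbation.

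Add a flag bit to each of the $D+1$ coordinates of the state. The $D$ block coordinates now take $n$ values, and $|\ccalU|=O(N^3)$. Let $\phi(s)\in[1/2,1]$ be $1-\frac1{4D}$ raised to the number of flags that are set. With $F_h$ ignoring the flags, put
\begin{equation}\label{eq:Qslices}
Q_h(s,a)=\tfrac12\,\phi(s)^a\big(1+x_hF_h(s,a)\big).
\end{equation}

\paragraph{Step 2: Rank and regularity}
Fix $\theta$. The distance $t_{z^a(s)}$ is a sum over the blocks, so \eqref{eq:Qslices} is a product over the state coordinates for each action. This is a rank-two decomposition whose action factor is the identity. Its entries lie in $[1/5,3/5]$.

Each state factor matrix is entrywise within $\varepsilon\poly(N)$ of a matrix with equally many rows $(1,1)$ and $(1,1-\frac1{4D})$. The $2\times2$ matrix with these rows has singular values in $[\frac1{8D},2]$. So all condition numbers are $O(D)$. Designate the action mode and one state mode, halve the factor of the latter, and scale the columns of the other factors to have first entry $1$. The weights are then $\Theta(1)$, the products in Definition~\ref{def:regular} are at most $3$, and the condition numbers remain $O(D)$. This proves property 2 for $Q_h$.

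\paragraph{Step 3: The MDPs}
Fix $(s,a)$ and $h<H$, and write $\phi=\phi(s)^a$. Apply Lemma~\ref{lem:exact} to $F_h$ and $F_{h+1}$ with $\rho=(1-\eta)/\phi$. Let $P_h(\cdot|s,a)=\phi\mu/(1-\eta)$, placed on states with no flag set. This is a probability distribution that does not depend on $\theta$. Let $P_H$ be any fixed kernel.

Define the mean rewards by $R_H=Q_H$ and, for $h<H$,
\begin{align*}
R_h(s,a)&=Q_h(s,a)-\sum_{s'}P_h(s'|s,a)\max_{a'}Q_{h+1}(s',a')\\
&=\frac{\phi-1}2+\frac{\phi x_h}2\Big(F_h(s,a)-\sum_{s'}\mu(s')W(s')\Big).
\end{align*}
All of them lie in $[-3/5,3/5]$. Draw the rewards from $\{\pm1\}$ with these means, independently of the next state. Then \eqref{eq:bellman} holds, so $Q^\star=Q$.

\paragraph{Step 4: Information in one query}
Define a reference simulator that does not depend on $\theta$. It has the same kernels. For $h<H$, its mean reward is the common value of $R_h(s,a)$ over $\theta\ne z^a(s)$. For $h=H$, its mean reward is $\phi/2$.

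For $h<H$, the true and reference means differ for at most one $\theta$, and then by at most $\varepsilon\poly(N)$. For $h=H$, they differ by at most $\varepsilon2^{-N}\poly(N)$. The Kullback--Leibler (KL) divergence of a sign with mean $r_0$ from a sign with mean $r$ is at most $(r-r_0)^2/(1-r^2)$. Hence, for each query, the KL divergence of the reference answer from the true answer, averaged over uniform $\theta$, is at most
\begin{equation}\label{eq:info}
I=\varepsilon^22^{-N}\poly(N).
\end{equation}

\paragraph{Step 5: Testing}
Let $s_i$ be a state with no flag, no pointer, and the product control $(q,0)$ for $Y=Y'=\theta_i$. Then $\ell(s_i,0)-\ell(s_i,1)=\beta(q+t_{z^0(s_i)})$. This is at least $\lambda/8$ if $\theta_i=1$, and at most $-\lambda/8$ if $\theta_i=0$. A perturbation changes it by at most $8\xi_0\le1$. So the optimal action at $s_i$ and $h=1$ determines $\theta_i$, and the other action loses more than $\varepsilon$. This also justifies Remark~\ref{rem:direct}.

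An $\varepsilon$-correct learner therefore finds $\theta_1$ with probability at least $2/3$ for every $\theta$. Let $\mathbb P_\theta$ and $\mathbb P_0$ be the laws of its transcript and output under the true and reference simulators. Under $\mathbb P_0$, its answer is right for exactly half of the strings $\theta$. So the total variation distance between $\mathbb P_0$ and $\mathbb P_\theta$ is at least $1/6$ on average. By the inequalities of Pinsker and Jensen, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ is at least $1/18$.

By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ is the sum of the divergences of the queries, each weighted by its expected count under $\mathbb P_0$. These counts do not depend on $\theta$, so the average is at most $TI$. Thus $T\ge1/(18I)$, which is the first inequality in \eqref{eq:lower}. The second follows from $2^b=n/(2b+2)$ and $b+1\le\log_2n$. \hfill$\square$

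\section{Proof of Theorem~\ref{thm:shared}}
\label{A:shared}

Keep $H$ and $x_1,\dots,x_{H-1}$ from Appendix~\ref{A:slices}, but set $x_H=0$. The flags now have no effect.

\paragraph{Step 1: Main states}
The first coordinate of a \emph{main state} holds a layer index and a control. Let $\zeta=\xi_0/(6N^3)$. With the parameters of that layer, define
\[
F(s,a)=\beta g_a-\beta(\gamma X+a)\,\frac{1-\exp(-\zeta t_{z^a(s)})}\zeta.
\]
The difference $F-\ell$ is determined by the distance and the gate, and is at most $2\cdot6N\cdot\zeta N^2/2=\xi_0$. So $F$ is a perturbation of every layer. For each action, $F$ is a sum of two rank-one tensors. Over the block coordinates, the products of their factors are $1$ and $\exp(-\zeta t_{z^a(s)})\in[1/2,1]$.

\paragraph{Step 2: Clock states}
Give the first coordinate the additional values $0,\dots,H-1$ and $\mathrm{off}$. At these \emph{clock states} the other coordinates are ignored, and transitions into them set the other coordinates to a fixed value.

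The state $\mathrm{off}$ is absorbing with reward $0$. At clock state $c$, action $0$ pays $c/H$ and leads to $\mathrm{off}$, while action $1$ pays $1/H$ and leads to clock state $0$. Hence
\[
Q^\star_h(c,0)=c/H,\qquad Q^\star_h(c,1)=(H+1-h)/H.
\]
With $\tau=H-h\in[H-1]$, we have $V^\star_{h+1}(c)=\max(c,\tau)/H$.

Every function $\Delta$ of $h\in[H-1]$ can be written as
\begin{equation}\label{eq:clock}
\Delta(h)=\sum_c\sigma_\Delta(c)V^\star_{h+1}(c),\qquad\sum_c\sigma_\Delta(c)=0,
\end{equation}
where $c$ ranges over the clock states, $\sigma_\Delta$ is linear in $\Delta$, and $|\sigma_\Delta|\le\poly(H)\max|\Delta|$. To see this, view $\Delta$ as a function of $\tau$. For $2\le c\le H-2$, let $\sigma_\Delta(c)$ be $H$ times its second difference at $c$. The remainder is affine in $\tau$, and is matched by $c=1$ and $c=H-1$. Set $\sigma_\Delta(0)=0$, and let $\sigma_\Delta(\mathrm{off})$ balance the sum.

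\paragraph{Step 3: The MDPs}
Main states have reward $0$. For a main pair $(s,a)$, take $\mu$ from Lemma~\ref{lem:exact} with $\rho=(1-\eta)^2$. It is supported on main states of the next layer. For $h\in[H-1]$ put
\[
\Delta(h)=x_hF(s,a)-\frac{x_{h+1}}{1-\eta}\sum_{s'}\mu(s')W(s').
\]
Let $P(\cdot|s,a)$ equal $\mu/(1-\eta)$ on the main states and $\eta/(H+1)+\sigma_\Delta(c)$ at each clock state $c$. The total is $1$. Since $|\Delta|\le\varepsilon\poly(N)$, each clock state has probability at least $\eta/(2H+2)$. So $P$ is a stationary kernel.

Let $B_H=0$ and $B_h=(1-\eta)B_{h+1}+\frac\eta{H+1}\sum_cV^\star_{h+1}(c)$. Then $B_h\in[0,1]$. By \eqref{eq:clock} and backward induction,
\[
Q^\star_h(s,a)=B_h+x_hF(s,a)
\]
at all main states.

The value tensor is thus a sum of seven rank-one terms: four from $x_hF$, one from $B_h$, and two from the clock. Each is extended by zero to the other values of the first coordinate. The first four are bounded by $\varepsilon\poly(N)\le1$. The last three are bounded by $1$ and do not depend on the block coordinates. Also, $|\ccalU|=O(N^8)$. This proves properties 1 and 2.

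\paragraph{Step 4: The lower bound}
For $h\le H-2$, Lemma~\ref{lem:exact} shows that $\Delta(h)$ has a common value $\Delta_0(h)$ at all $\theta\ne z^a(s)$. Set $\Delta_0(H-1)=0$, and define the reference simulator by using $\Delta_0$ in place of $\Delta$. Then $\max|\Delta-\Delta_0|$ is at most $\varepsilon\poly(N)$ for $\theta=z^a(s)$, and at most $\varepsilon2^{-N}\poly(N)$ otherwise.

The two kernels differ only at the clock states, by $\sigma_{\Delta-\Delta_0}$. Their KL divergence is at most their $\chi^2$ divergence, and hence at most $\frac{2H+2}\eta\sum_c\sigma_{\Delta-\Delta_0}(c)^2$. Averaging over $\theta$ gives \eqref{eq:info}. Step 5 of Appendix~\ref{A:slices} now applies, with the states $s_i$ taken in the first layer. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}
\label{A:upper}

Let $\Gamma=2nM\kappa H/\varepsilon$. Regularity implies $K\le n$. We write $\approx$ between matrices whose difference has norm at most $\xi\poly(\Gamma)$.

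\paragraph{Step 1: The fitted factors determine the true ones}
Suppose that all estimates in line 1 are accurate. Then the true decomposition is feasible in line 2. The chosen one, marked with hats, is within $2\xi$ of the truth at the sampled entries.

Let $\bbL_d(i)$ be the diagonal matrix formed from row $i$ of $\bbQ_d$. For $\bbi=(i_3,\dots,i_M)$, let $\bbL(\bbi)=\prod_{d\ge3}\bbL_d(i_d)$. Since $\bbL_d(1)=\mathbf I$, every partial product of these matrices has norm at most $\kappa$. The same holds with hats.

Put $\mathbf A=\bbQ_1\operatorname{diag}(w(H))$. Fixing $\bbi$ in $R_H$ leaves the matrix $\mathbf A\bbL(\bbi)\bbQ_2^\top$. The matrices
\[
\bbG=\mathbf A^\dagger\hat{\mathbf A},\qquad\bbG'=\hat\bbQ_2^\top(\bbQ_2^\top)^\dagger
\]
have norm $\poly(\Gamma)$, as do the two pseudoinverses. Multiplying the sampled matrices by these pseudoinverses gives
\[
\mathbf I\approx\bbG\bbG',\qquad\bbL_d(i)\approx\bbG\hat\bbL_d(i)\bbG'
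\]
for all $d\ge3$ and all $i$. If $\xi$ is a small enough inverse power of $\Gamma$, then $\bbG$ is invertible and $\bbG^{-1}\approx\bbG'$. Hence $\bbL_d(i)\approx\bbG\hat\bbL_d(i)\bbG^{-1}$.

Replace the factors of $\bbL(\bbi)$ by these approximations one at a time. Each of the at most $M$ errors is multiplied on the left by a partial product of norm at most $\kappa$, and on the right by a matrix of norm at most $\kappa\|\bbG\|\|\bbG^{-1}\|$. Therefore
\begin{equation}\label{eq:conj}
\bbL(\bbi)\approx\bbG\hat\bbL(\bbi)\bbG^{-1}\qquad\text{for all }\bbi.
\end{equation}

\paragraph{Step 2: The values are nearly constant on cells}
Two pairs in the same cell share $i_1$ and $i_2$, and their matrices $\hat\bbL$ differ by at most $\xi$. By Ass.~\ref{ass:shared},
\[
Q^\star_h(i_1,i_2,\bbi)=\sum_kw_k(h)\bbQ_1(i_1,k)\bbQ_2(i_2,k)\bbL(\bbi)_{kk}.
\]
So by \eqref{eq:conj}, their optimal values differ by at most $\xi\poly(\Gamma)$ at every $h$. Set $\delta=\varepsilon/(4H^2)$, and choose $\xi=\Gamma^{-c}$ with an absolute constant $c$ that makes this difference at most $\delta$. There are at most $n^2(2\kappa/\xi+2)^K=\Gamma^{O(K)}$ cells.

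\paragraph{Step 3: Backward induction}
Use empirical means for all estimates. The variables averaged in line 5 then lie in $[-H,H]$. If the estimates are accurate, then
\[
\max|\hat Q_h-Q^\star_h|\le\max|\hat Q_{h+1}-Q^\star_{h+1}|+2\delta.
\]
So all errors are at most $2H\delta\le\varepsilon$. A greedy action then has $Q^\star_h$-value within $4H\delta$ of $V^\star_h$. Summing over the $H$ steps, the greedy policy loses at most $\varepsilon$.

There are at most $n^3M$ estimates in line 1, and $H$ per cell in line 5. By Hoeffding's inequality and a union bound, $\Gamma^{O(K)}\log(2/p)$ queries make all of them accurate with probability at least $1-p$. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
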